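# The Error Exponent of Maximum-Margin Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly minimum trace norm factorization learns a sign matrix that is separable with a fixed margin. For large, roughly square matrices with $d$ uniformly sampled entries per user, the worst-case error is $\Theta(d^{-2/3})$. This improves on the known $d^{-1/2}$ bounds, but is polynomially worse than the error of the max-norm variant. The same rate holds for noiseless trace norm completion of matrices with bounded max-norm.

## 1 Introduction

Maximum-margin matrix factorization (MMMF), introduced by Srebro, Rennie and Jaakkola [1], fits the observed entries $Y_S$ of an $n\times m$ sign matrix with a low-norm factorization $X=UV'$. With either factor fixed, it is a collection of SVMs. The bounds in [1] suggest that learning both factors is about as easy as learning one. They also suggest that it matters little whether the rows of the factors are short on average (the trace norm) or uniformly (the max-norm). In all these cases the error bound is $\sqrt{(n+m)/|S|}$, up to logarithmic factors [1, 2, 3].

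On *separable* data, though, an SVM has error inversely proportional to the sample size. Nearly this rate is also available for the max-norm [3, 4] and for online matrix prediction [5]. For the trace norm, fast rates [6, 7] and exact recovery [8, 9] rely on the target being close to a matrix of low rank. If we assume only a large margin, the best exponent we are aware of is still $1/2$. Does trace norm MMMF inherit the fast rate of the SVMs it is made of?

We show that it inherits only part of it: the exponent is exactly $2/3$. If a low max-norm solution exists, then minimizing the second moment of the feature norms automatically bounds their *fourth* moment (Section 3). This gives the exponent $2/3$, with no logarithmic factors (Section 4). In Section 5 we construct a target of max-norm at most four on which every minimum trace norm solution has error of this order.

## 2 Margin Maximization on a Separable Target

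We write $U_i$ and $V_a$ for the rows of $U$ and $V$, the feature vectors of "user" $i$ and "item" $a$. The two norms are

$$\|X\|_\Sigma=\min_{X=UV'}\tfrac12\left(\|U\|_{\rm Fro}^2+\|V\|_{\rm Fro}^2\right),\qquad \|X\|_{\max}=\min_{X=UV'}\max_i|U_i|\max_a|V_a|.$$

A factorization attaining the first minimum is called *optimal*. The spectral norm is $\|\cdot\|_2$, the entrywise product is $\circ$, and $K$ denotes universal constants. The sample $S$ contains each entry independently with probability $p$.

The hard-margin and soft-margin problems of [1] are

$$\text{minimize }\|X\|_\Sigma\quad\text{s.t. }Y_{ia}X_{ia}\ge1\quad\forall ia\in S,\tag{1}$$

$$\text{minimize }\|X\|_\Sigma+c\sum_{ia\in S}\max(0,1-Y_{ia}X_{ia}).\tag{2}$$

Changing one entry by $\xi$ changes the trace norm by at most $|\xi|$, so for $c>1$ they have the same solutions. For real $Y$ we also consider exact completion [8]:

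$$\text{minimize }\|X\|_\Sigma\quad\text{s.t. }X_{ia}=Y_{ia}\quad\forall ia\in S.\tag{3}$$

A sign matrix has *margin complexity* at most $M$ if some $X^0$ with $\|X^0\|_{\max}\le M$ satisfies $Y_{ia}X^0_{ia}\ge1$ everywhere. We take $M\ge1$ and write

$$\operatorname{err}(X)=\frac{|\{ia\mid Y_{ia}X_{ia}\le0\}|}{nm},\qquad \rho=\frac{M^2(n+m)}{pnm}.$$

Knowing only that a solution has low trace norm cannot give an exponent above $1/2$. Let $Y$ be the $n\times n$ all-ones matrix and $p=d/n\le1/2$. Flip the unobserved entries in $n/\sqrt d$ of the rows. The result fits the sample and has expected trace norm at most $3n$, yet its expected error is of order $d^{-1/2}$. We must therefore use the fact that the solution is a *minimizer*.

## 3 Feature Norms of Maximum-Margin Factorizations

**Definition 1.** *A matrix is $M$-spread if it has a factorization $UV'$ with*
$$\Big(\frac1n\sum_i|U_i|^4\Big)\Big(\frac1m\sum_a|V_a|^4\Big)\le M^4.$$

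Constraints lying between the trace norm and the max-norm have been proposed as regularizers [10]. This one holds without being imposed, and for every $S$.

**Lemma 1.** *Let $X$ solve (1) or (2) for a target of margin complexity at most $M$, or solve (3) for a target with $\|Y\|_{\max}\le M$. Every optimal factorization of $X$ satisfies*
$$\sum_i|U_i|^4\le M^2m,\qquad\sum_a|V_a|^4\le M^2n.$$
*In particular, $X$ is $M$-spread.*

*Proof.* Each problem minimizes $\|X\|_\Sigma+\sum_{S}\ell_{ia}(X_{ia})$ for convex $\ell_{ia}:\mathbb R\to[0,\infty]$. All the losses vanish at some $X^0=U^0V^{0\prime}$ with $|U^0_i|\le M$ and $|V^0_a|\le1$. By optimality there is a matrix $W$ supported on $S$ with
$$\|W\|_2\le1,\qquad\langle W,X\rangle=\|X\|_\Sigma,\qquad -W_{ia}\in\partial\ell_{ia}(X_{ia}).$$
The last condition gives $W_{ia}X_{ia}\le W_{ia}X^0_{ia}$. The first two give the usual stationarity relation $U=WV$, since
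$$\|U-WV\|_{\rm Fro}^2\le\|U\|_{\rm Fro}^2-2\|X\|_\Sigma+\|V\|_{\rm Fro}^2=0.$$
Therefore
$$|U_i|^2=\sum_aW_{ia}X_{ia}\le\sum_aW_{ia}X^0_{ia}=U^0_i\cdot(WV^0)_i\le M|(WV^0)_i|.$$
Squaring and summing, $\sum_i|U_i|^4\le M^2\|WV^0\|_{\rm Fro}^2\le M^2m$. The bound for $V$ is symmetric. $\square$

## 4 Generalization Error Bounds for Minimum Trace Norm Solutions

We cut a spread matrix into rectangles of controlled max-norm. To treat classification and completion together, fix a sign matrix $H$ and a real matrix $\Theta$, and associate with each $X$ the margins $Z=\Theta+H\circ X$.

The bound for a single rectangle is the sampling argument of Schapire *et al* [11], combined with Grothendieck's inequality as in [1, 2].

**Lemma 2.** *Fix a rectangle $I\times J$ with at most $A$ entries, and numbers $B\ge1$ and $D\ge B^2(|I|+|J|)$. With probability at least $1-2e^{-4D}$, every $X$ whose restriction to $I\times J$ has max-norm at most $B$ satisfies, counting only entries of the rectangle,*
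$$p\,|\{ia\mid Z_{ia}\le0\}|\le4\,|\{ia\in S\mid Z_{ia}<1\}|+KD\ln(e+pA/D).$$

*Proof.* Let $\Lambda=\ln(e+pA/D)$ and $T=\lceil32B^2\Lambda\rceil$. By Grothendieck's inequality, the restriction of $X$ is the expectation of $2B\,uv'$ for some random sign vectors $u,v$. Let $\hat X$ be the average of $T$ independent copies, and let $E$ be the set of entries at which its margin is at most $1/2$. By Hoeffding's inequality, an entry with $Z_{ia}\le0$ is in $E$ with probability at least $1-e^{-\Lambda}$. An entry with $Z_{ia}\ge1$ is in $E$ with probability at most $e^{-\Lambda}$.

Over all $X$, there are at most $2^{T(|I|+|J|)}\le e^{33D\Lambda}$ possible sets $E$. Each satisfies $\mathbf E\,e^{-|S\cap E|}\le e^{-p|E|/2}$. So with probability at least $1-e^{-4D}$, all of them satisfy
$$p|E|\le2|S\cap E|+74D\Lambda.$$
Also $|S\cap(I\times J)|\le2pA+4D$ with probability at least $1-e^{-4D}$. On these two events, averaging over $\hat X$ gives
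$$(1-e^{-\Lambda})\,p\,|\{Z_{ia}\le0\}|\le2|\{ia\in S\mid Z_{ia}<1\}|+2e^{-\Lambda}(2pA+4D)+74D\Lambda.$$
It remains to use $e^{-\Lambda}\le\min(1/e,\,D/(pA))$. $\square$

**Lemma 3.** *With probability at least $1-e^{-5M^2(n+m)}$, every $M$-spread $X$ satisfies*
$$\frac{|\{ia\mid Z_{ia}\le0\}|}{nm}\le\frac{4\,|\{ia\in S\mid Z_{ia}<1\}|}{pnm}+K\rho^{2/3}.$$

*Proof.* Rescale the factors so that both averages in Definition 1 are at most $M^2$. Sort the users by decreasing $|U_i|$. For $j\ge0$, let $I_j$ consist of the users in positions $(2^{-j-1}n,\,2^{-j}n]$, so that $|U_i|^4\le2^{j+1}M^2$ on $I_j$. Define $J_l$ in the same way for items. Then $I_j\times J_l$ meets the conditions of Lemma 2 with
$$A=2^{-j-l}nm,\qquad B^2=2M^22^{(j+l)/2},\qquad D=2M^22^{|j-l|/2}(n+m).$$
Apply Lemma 2 for every $j\le\log_2n$ and $l\le\log_2m$, and every rectangle with at most $2^{-j}n$ rows and $2^{-l}m$ columns. The failure probability is at most $2\cdot4^{n+m}e^{-8M^2(n+m)}\le e^{-5M^2(n+m)}$.

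Put $x=2^{-j-l}$ and $y=2\rho\,2^{|j-l|/2}$. Beyond its empirical term, the rectangle $I_j\times J_l$ contributes at most
$$\min\big(x,\,Ky\ln(e+x/y)\big)\le K'\min\big(x,\,x^{1/4}y^{3/4}\big).$$
For $l=j+h$ with $h\ge0$, this is at most $K'2^{-j/2}\min\big(2^{-h},(2\rho)^{3/4}2^{h/8}\big)$. The two geometric sequences cross at $2^{-h}=(2\rho)^{2/3}$, so the sum over $h$ and $j$ is $O(\rho^{2/3})$. The case $j>l$ is symmetric. $\square$

**Theorem 4.** *For all $n,m,p$, each of the following holds with probability at least $1-e^{-(n+m)}$.*

*(a) If $Y$ has margin complexity at most $M$, every solution of (1) satisfies*
$$\operatorname{err}(X)\le K\rho^{2/3},$$
*and for all $c>0$, every solution of (2) satisfies $\operatorname{err}(X)\le K\rho^{2/3}+8M/(cp\sqrt{nm})$.*

*(b) If $Y\in[-1,1]^{n\times m}$ and $\|Y\|_{\max}\le M$, every solution of (3), clipped to $[-1,1]$, has mean squared error at most $K\rho^{2/3}$.*

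*Proof.* All these solutions are $M$-spread by Lemma 1. For (a), apply Lemma 3 to $2X$, with $2M$ in place of $M$, $H=Y$ and $\Theta=0$. For (1) the empirical term vanishes. For (2), comparison with $X^0$ bounds the total hinge loss by $M\sqrt{nm}/c$. Hence at most $2M\sqrt{nm}/c$ observed entries have $Y_{ia}X_{ia}<1/2$.

For (b), let $t=1,\frac12,\frac14,\dots$ and apply Lemma 3 to $X/t$, with $M/t$ in place of $M$ and with margins $Z_{ia}=1\pm(X_{ia}-Y_{ia})/t$. The failure probabilities sum to less than $e^{-(n+m)}$. The fraction of entries with $|X_{ia}-Y_{ia}|\ge t$ is then $O(\rho^{2/3}t^{-4/3})$. Multiplying by $(2t)^2$ and summing over $t$ bounds the clipped squared error. $\square$

The exponent can be read off from the proof. Lemma 1 allows a fraction $\beta$ of the items to have squared feature norms $\beta^{-1/2}$ times the typical value. These items contribute about $\min(\beta,\rho/\sqrt\beta)$ to the error, which peaks at $\beta=\rho^{2/3}$.

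Thus $O(M^2(n+m)/\epsilon^{3/2})$ observations suffice for error $\epsilon$, where the bounds of [1, 2, 3] ask for $M^2(n+m)/\epsilon^2$ times a logarithmic factor. For comparison, Lemma 2 applied to the whole matrix shows that the minimum *max-norm* solution has error $O(\rho\ln(e+1/\rho))$. We show next that the remaining gap is real.

## 5 A Target That the Trace Norm Overfits

**Theorem 5.** *There is a constant $\kappa>0$ with the following property. For every sufficiently large $d$ and every even $n\ge d^3$, there is an $n\times m$ sign matrix $Y$, with $2n\le m\le3n$ and $\|Y\|_{\max}\le4$, such that for $p=d/n$, with probability tending to one as $d\to\infty$, every solution of (1) and every solution of (3) satisfies*
$$\frac1{nm}\,|\{ia\mid Y_{ia}X_{ia}\le-\tfrac14\}|\ge\kappa\,d^{-2/3}.$$

Here $\rho=\Theta(1/d)$, so the bounds for (1) and (3) in Theorem 4 are tight for every fixed $M\ge4$.

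The idea is as follows. Rare positive labels force some users to have extra features, whose lengths are determined but whose directions are nearly free. A further $\beta n$ items follow a rank-one pattern, which costs about $n\sqrt\beta$ to represent. The free directions can instead *memorize* the observations of these items, at a cost of about $\beta^2dn$. Memorizing is cheaper when $\beta$ is a small multiple of $d^{-2/3}$.

**The target** Fix a sufficiently large integer $\lambda$ and let $\mu=\lambda^{-12}$. Asymptotic statements, including "with high probability", refer to $d\to\infty$ uniformly in $n\ge d^3$. Implied constants may depend on $\lambda$. Set
$$q=\lfloor\mu nd^{-2/3}\rfloor,\qquad\beta=q/n,\qquad k=pq,\qquad\Delta=n\sqrt\beta.$$
Then $p\le d^{-2}$, $k=\Theta(d^{1/3})$, $\Delta=\Theta(nd^{-1/3})$ and $kq\le\lambda^{-18}\Delta$.

Give half of the users the sign $s_i=1$ and the others $s_i=-1$. The items form three groups $J_1,J_2,J_3$ of sizes $n,n,q$. Let $g=2\lfloor\mu/(2p)\rfloor$ and $h=\lfloor\lambda/p\rfloor$. Form $\lfloor n/h\rfloor$ disjoint *clusters*, each with $h$ items of $J_1$ and $g$ users, half of each sign. The $(1+o(1))\mu n/\lambda$ users in clusters are *members*, and the rest are *outsiders*. The labels are:

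| | $a\in J_1$ | $a\in J_2$ | $a\in J_3$ |
|---|---|---|---|
| member $i$ | $+1$ in the cluster of $i$, otherwise $-1$ | $s_i$ | $-s_i$ |
| outsider $i$ | $-1$ | $s_i$ | $s_i$ |

To factor $Y$, give user $i$ three coordinates holding $1$, $s_i$ and its label on $J_3$. Add one coordinate per cluster, equal to $\sqrt2$ on the users and items of that cluster. Users then have squared norm at most $5$ and items at most $3$, so $\|Y\|_{\max}\le\sqrt{15}$.

**The observed positive labels** Let $G$ be the bipartite graph of observed $+1$ entries in $J_1$. By a component of $G$ we mean one with at least one edge. Its *type* is its isomorphism class, respecting users, items and signs. A component is

- *$r$-small* if it is a tree with at most $r$ users and at most $3\lambda r$ items;
- *free* if it is $3$-small, each of its users has at most $2k$ observations in $J_3$, and no two of its users observe the same item of $J_3$;
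- a *twin* if it consists of two users of opposite signs, with one common item and $\lambda$ further items each.

Let $R=\lceil\frac1{20}\log_\lambda d\rceil$.

**Lemma 6.** *There are $O(d^{1/10})$ types of $R$-small components. With high probability:*

*(i) only $o(\Delta)$ edges lie in components that are not $R$-small;*

*(ii) at most $\lambda^{-30}n$ members lie outside free components;*

*(iii) there are at least $\lambda^{-26}n$ twins.*

*Proof.* Removing the leaf items from an $R$-small tree leaves fewer than $2R$ vertices. Rooted at a user, what remains has at most $16^R$ shapes and $2^R$ signings. The leaves can be restored in at most $\binom{3\lambda R+R}{R}$ ways. This gives at most $(32e(3\lambda+1))^R\le\lambda^{2R}=O(d^{1/10})$ types.

Explore $G$ from a member. The numbers of new neighbors are dominated by independent variables, $\mathrm{Bin}(h,p)$ for users and $\mathrm{Bin}(g,p)$ for items. Suppose the first $r$ user variables sum to at most $3\lambda r$, and the first $3\lambda r$ item variables sum to less than $r$. Then the exploration ends with at most $r$ users and $3\lambda r$ items. By Chernoff bounds, these conditions fail with probability at most $e^{-\lambda r}+(3e\lambda\mu)^r\le\lambda^{-10r}$. A cycle requires an edge at one of at most $3\lambda r^2$ unexamined pairs. Hence a member lies in a component that is not $r$-small with probability at most
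$$\lambda^{-10r}+3\lambda r^2p.\tag{4}$$

For $r=R$ this is $O(d^{-1/2})$. Degrees in $G$ have bounded fifth moments, so by Hölder's inequality the count in (i) has expectation $O(nd^{-2/5})$. Markov's inequality gives (i).

A member is isolated with probability $e^{-\lambda}+o(1)$. A $3$-small component fails to be free with probability $o(1)$, since $k\to\infty$ and $p^2q\to0$. By (4), a member is therefore outside free components with probability at most $3\lambda^{-30}$. The count in (ii) has expectation at most $\lambda^{-30}n/2$.

The probability that a given member is in a twin tends to
$$\frac{\lambda\mu}{2}\Big(\frac{e^{-\lambda}\lambda^\lambda}{\lambda!}\Big)^2e^{-\mu(2\lambda+1)},$$
which exceeds $\mu/15$ by Stirling's formula. The expected number of twins is therefore at least $2\lambda^{-26}n$. The counts in (ii) and (iii) are sums of $\Theta(d)$ independent terms, one per cluster, each of size $O(n/d)$. Chebyshev's inequality completes the proof. $\square$

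From now on, fix one of the problems (1) and (3). For an $R$-small type $\tau$, let $f_\tau$ be the value of that problem on the users and items of $\tau$, when exactly the edges are observed and all are labeled $+1$. It is at most the number of edges. By duality [1, Section 4], there is a matrix $Q^\tau$ supported on the edges with
$$\|Q^\tau\|_2\le1,\qquad\sum_{ia}Q^\tau_{ia}=f_\tau,$$
and in the case of (1) it is nonnegative. Let $F$ be the sum of $f_\tau$ over all $R$-small components of $G$.

**A solution that memorizes** We first bound the optimal value from above.

**Lemma 7.** *With high probability, the optimal value is at most $2n+2F+3\lambda^{-15}\Delta$.*

*Proof.* We use orthonormal vectors $b_1,b_2,b_3$ and $e_a$ ($a\in J_3$), together with a separate orthogonal space for each $R$-small component. In the space of a component of type $\tau$, choose vectors $x_i,y_a$ with
$$\sum_i|x_i|^2=\sum_a|y_a|^2=2f_\tau$$
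and $x_i\cdot y_a\ge2$ on edges, with equality in the case of (3). By Cauchy–Schwarz, $|x_i|^2\ge2/f_\tau$. For all other users and items of $J_1$, set $x_i=0$ and $y_a=0$.

We now rotate the free components. Let $T^2=120\lambda k$. On the space of a free component define
$$P\xi=-\sum_{ia}\frac{2s_i\,(x_i\cdot\xi)}{T|x_i|^2}\,e_a,$$
summing over the observations of its users in $J_3$. There are at most $6k$ terms, their items are distinct, and $|x_i|^{-2}\le5\lambda$. So $\|P\|_{\rm Fro}\le1$, and the map $\xi\mapsto P\xi+(I-P'P)^{1/2}\xi$ is an isometry. Replace the vectors of the component by their images. Inner products within the component are unchanged, and now $x_i\cdot Te_a=-2s_i$ for each of its observations $ia$ in $J_3$.

Let $z^2=2\lambda^{-15}/\sqrt\beta$, and let $\chi_i$ indicate the members outside free components. Define
$$U_i=b_1+s_ib_2-\frac{2s_i\chi_i}{z}b_3+x_i,\qquad V_a=\begin{cases}-b_1+y_a&a\in J_1\\ b_2&a\in J_2\\ b_2+zb_3+Te_a&a\in J_3.\end{cases}$$
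By Lemma 6(ii),
$$\tfrac12\left(\|U\|_{\rm Fro}^2+\|V\|_{\rm Fro}^2\right)\le2n+2F+2\lambda^{-15}\Delta+60\lambda kq+q/2.$$
The last two terms total at most $(60\lambda^{-17}+o(1))\Delta$.

The matrix $UV'$ meets all constraints in $J_2$ and $J_3$. In $J_1$ it can violate two kinds of constraints, which we repair one entry at a time. The first kind are edges of components that are not $R$-small. These cost $o(\Delta)$ in total, by Lemma 6(i).

The second kind are observed $-1$ entries with $x_i\cdot y_a\ne0$, each costing $O(\log d)$. For such an entry, either $i$ and $a$ lie in the same $R$-small component, or they lie in two free components that observe a common item of $J_3$. The expected number of such pairs is $O(n\log d+qd^2)$. These pairs are determined by $G$ and the observations in $J_3$, and the $-1$ entries of $J_1$ are sampled independently of both. The expected repair cost is therefore
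$$O\big(p(n\log d+qd^2)\log d\big)=O(d^{7/3}\log d).$$
Since $\Delta=\Omega(d^{8/3})$, the cost is $o(\Delta)$ with high probability. $\square$

**Averages over rectangles** Let $Y^*$ equal $-1$ on $J_1$ and $s_i$ on $J_2$. We show that solutions respect these background labels on average.

We use a theorem of Le, Levina and Vershynin [12, Theorem 2.1], which extends work of Feige and Ofek [13]. Consider a graph on $\nu$ vertices with independent edges, largest edge probability $p$, and adjacency matrix $A$. With probability at least $1-1/\nu$, deleting the edges at any set of at most $10/p$ vertices leaves a matrix $\hat A$ with
$$\|\hat A-\mathbf EA\|_2\le K\big(\sqrt{p\nu}+\sqrt{d_{\max}}\big),$$
where $d_{\max}$ is the largest remaining degree.

**Lemma 8.** *Condition on $G$, and fix an $N\times N$ rectangle $I\times J$ with $N\ge n/\sqrt d$ and with $J\subseteq J_1$ or $J\subseteq J_2$. With probability $1-O(d^{-2})$, every solution $X$ satisfies*
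$$\frac1N\sum_{ia\in I\times J}Y^*_{ia}X_{ia}\ge N-O(n/\sqrt d).$$
*In the case of (3), the left side equals $N+O(n/\sqrt d)$.*

*Proof.* Let $A$ indicate the observed entries of the rectangle at which $Y=Y^*$. These are independent of $G$, and $\|\mathbf EA-p\mathbf 1\mathbf 1'\|_2\le p\sqrt{gh}\le1$. By Chebyshev's inequality, a row of $A$ has more than $2pN$ ones with probability at most $1/(pN)$. By independence, there are at most $5/p$ such rows except with probability $e^{-1/p}$, and likewise for columns. Zero out these rows and columns. By the theorem just quoted, the resulting matrix satisfies $\|\hat A-p\mathbf 1\mathbf 1'\|_2=O(\sqrt{pN})$ with probability $1-O(d^{-2})$.

Let $Z=Y^*\circ X-\mathbf 1\mathbf 1'$ on the rectangle. By Lemma 1 and Cauchy–Schwarz, both $\sum_I|U_i|^2$ and $\sum_J|V_a|^2$ are $O(\sqrt{Nn})$. Hence $\|Z\|_\Sigma=O(\sqrt{Nn})$, and
$$\Big|p\sum_{ia} Z_{ia}-\langle\hat A,Z\rangle\Big|=O(N\sqrt d).$$
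Feasibility gives $\langle\hat A,Z\rangle\ge0$, with equality for (3). Divide by $pN$. $\square$

**The structure of every solution** Take an optimal factorization $UV'$ of any solution, and define
$$u=\frac1n\sum_iU_i,\qquad w=\frac1n\sum_is_iU_i,\qquad\epsilon=4\lambda^{-15}.$$
We list the users of a twin as $(i,j)$, with $s_i=1$ and $s_j=-1$.

**Lemma 9.** *With high probability, every such factorization satisfies*
$$\sum_{a\in J_3}|V_a|^2\le2\epsilon\Delta,\qquad\sum_{\text{outsiders}}|U_i-u-s_iw|^2\le2\epsilon\Delta,\qquad\sum_{\text{twins}}|U_i-U_j-2w|^2\le30\lambda\epsilon\Delta.$$

*Proof.* Call an $R$-small type $\tau$ *frequent* if it has $N_\tau\ge n/\sqrt d$ copies in $G$. Twins are frequent, by Lemma 6(iii). The types that are not frequent contribute $O(nd^{-2/5}\log d)=o(\Delta)$ to $F$.

Fix an isomorphism from each frequent type to each of its copies. The $N_\tau$ images of a vertex of $\tau$ form a *class*. Every other user or item is a class by itself. Replace each row of $U$ and $V$ by the mean of its class to obtain $\bar U,\bar V$, and let
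$$\tilde U=U-\bar U,\qquad\tilde V=V-\bar V,\qquad E_i=\bar U_i-u-s_iw.$$
Let $v_1,v_2$ be the means of $V_a$ over $J_1,J_2$. The vectors $\mathbf 1$ and $s$ are orthogonal and constant on classes, so
$$\begin{aligned}\|U\|_{\rm Fro}^2&=n|u|^2+n|w|^2+\|E\|_{\rm Fro}^2+\|\tilde U\|_{\rm Fro}^2,\\ \|V\|_{\rm Fro}^2&\ge n|v_1|^2+n|v_2|^2+\|\tilde V\|_{\rm Fro}^2+\sum_{a\in J_3}|V_a|^2.\end{aligned}\tag{5}$$

Apply Lemma 8 to the two rectangles formed by all users with $J_1$ and with $J_2$. Apply it also to the pair of classes at the ends of each edge of each frequent type. There are $O(d^{1/10}\log d)$ rectangles, so with high probability it holds for all of them.

The first two rectangles show that $-u\cdot v_1$ and $w\cdot v_2$ are at least $1-O(d^{-1/2})$. Hence
$$\tfrac n2\left(|u|^2+|w|^2+|v_1|^2+|v_2|^2\right)\ge2n-o(\Delta).\tag{6}$$

For an edge of $\tau$ with end classes $I$ and $J$, summing over its $N_\tau$ copies gives
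$$\sum_{\text{copies }ia}\tilde U_i\cdot\tilde V_a=\sum_{\text{copies }ia}X_{ia}-\frac1{N_\tau}\sum_{I\times J}X_{ia}\ge2N_\tau-O(n/\sqrt d).$$
For (3) this estimate is two-sided. Multiply it by the corresponding entry of $Q^\tau$, which has magnitude at most one, and sum over edges and types. Writing $\tilde U_C,\tilde V_C$ for the rows belonging to a component $C$ of frequent type $\tau(C)$, we obtain
$$\sum_C\langle Q^{\tau(C)},\tilde U_C\tilde V_C'\rangle\ge2F-o(\Delta).$$

Each term on the left is at most
$$\tfrac12\|Q^{\tau(C)\prime}\tilde U_C\|_{\rm Fro}^2+\tfrac12\|\tilde V_C\|_{\rm Fro}^2\le\tfrac12\|\tilde U_C\|_{\rm Fro}^2+\tfrac12\|\tilde V_C\|_{\rm Fro}^2.$$
For twins we can say more. Let $\sigma^2=\lambda+\frac12$, and put weight $1/(2\sigma)$ on the two edges at the common item and $1/\sigma$ on the others. This matrix $Q$ has entries summing to $2\sigma$, the trace norm of the all-ones $2\times(2\lambda+1)$ matrix. Moreover $QQ'$ has eigenvalue $1$ on $(1,1)$ and $2\lambda/(2\lambda+1)$ on $(1,-1)$. So we may take $Q^\tau=Q$, and then the last inequality has slack $|\tilde U_i-\tilde U_j|^2/(8\lambda+4)$. Therefore
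$$\tfrac12\left(\|\tilde U\|_{\rm Fro}^2+\|\tilde V\|_{\rm Fro}^2\right)\ge2F+\sum_{\text{twins}}\frac{|\tilde U_i-\tilde U_j|^2}{8\lambda+4}-o(\Delta).\tag{7}$$

Combining (5), (6) and (7) with Lemma 7 gives
$$\tfrac12\sum_{a\in J_3}|V_a|^2+\tfrac12\|E\|_{\rm Fro}^2+\sum_{\text{twins}}\frac{|\tilde U_i-\tilde U_j|^2}{8\lambda+4}\le\epsilon\Delta.$$
For an outsider, $U_i-u-s_iw=E_i$. For a twin, $U_i-U_j-2w=(\tilde U_i-\tilde U_j)+E_i-E_j$. The three bounds follow. $\square$

**Counting the errors** The outsiders force the items of $J_3$ to rank users according to their signs. The twins are too rigid to reverse that ranking, although their labels require it.

*Proof of Theorem 5.* Call $a\in J_3$ *light* if $|V_a|^2\le8\epsilon/\sqrt\beta$. Call a vector $\xi$ *short* if $|\xi|^2\le\sqrt\beta/(32\epsilon)$, so that $|\xi\cdot V_a|\le\frac12$ for every light $a$. By Lemma 9:

- all but $q/4$ items of $J_3$ are light;
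- $U_i-u-s_iw$ is short for all but $64\epsilon^2n$ *exceptional* outsiders;
- $U_i-U_j-2w$ is short for all but $960\lambda\epsilon^2n\le\lambda^{-26}n/2$ twins.

Suppose $a$ is light and $w\cdot V_a<\frac12$. Choose a sign $t$ with $t\,u\cdot V_a\le0$. A non-exceptional outsider $i$ of sign $t$ has
$$Y_{ia}X_{ia}\le t\,u\cdot V_a+w\cdot V_a+\tfrac12<1.$$
So every outsider of sign $t$ that observes $a$ must be exceptional.

By Chernoff's and Markov's inequalities, with high probability all but $o(q)$ items of $J_3$ are observed by at least $d/3$ outsiders of each sign. Likewise, users with more than $2k$ observations in $J_3$ account for only $o(kn)$ of those observations. Since $kn=dq$, the number of light items with $w\cdot V_a<\frac12$ is at most
$$\frac3d\big(2k\cdot64\epsilon^2n+o(kn)\big)+o(q)\le q/4.$$

At least $q/2$ items are therefore light and have $w\cdot V_a\ge\frac12$. By Lemma 6(iii), at least $\lambda^{-26}n/2$ twins have $U_i-U_j-2w$ short. For each such item and twin,
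$$X_{ia}-X_{ja}\ge2w\cdot V_a-\tfrac12\ge\tfrac12.$$
But $Y_{ia}=-1$ and $Y_{ja}=1$, so one of the two margins is at most $-\frac14$. This gives at least $\lambda^{-26}nq/4=\Omega(d^{-2/3}nm)$ such entries. $\square$

## 6 Discussion

The trace norm is known to behave poorly under non-uniform sampling [14], and there are targets for which it is much smaller, after normalization, than the max-norm [2]. This makes it look like the safer choice when sampling is uniform. Theorem 5 shows that even then it can be polynomially worse. On the same target and the same sample, minimizing the max-norm gives error $O(\log d/d)$, while minimizing the trace norm gives $\Omega(d^{-2/3})$, however ties are broken. Slow noiseless rates are also known for maximum $\ell_1$-margin classifiers with Gaussian features [15]. Here the cause is the freedom to choose the features after seeing the sample.

Foygel and Srebro [3] suggested that, for bounded matrices of low rank, the trace norm should achieve a rate similar to that of the max-norm. Their max-norm guarantee needs only a bound on the max-norm. Our results show that under this weaker assumption, trace norm minimization improves on the square root but does not match the max-norm. There is no conflict with rank-based guarantees, since our target has rank $\Theta(d)$.

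The lower bound has several limitations. It concerns the sparse regime $n\ge d^3$, its constant is very small, and it does not determine the dependence on a growing $M$. It covers the soft-margin problem only for $c>1$, while Theorem 4 keeps the rate $d^{-2/3}$ down to $c$ of order $d^{-1/3}$. A small $c$ discourages fitting the rare labels that create the free directions. Whether tuning $c$ improves the exponent, even on noiseless data, remains open.
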